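\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\ve}{{\boldsymbol e}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\numberwithin{equation}{section}

\begin{document}
\title{The Price of Tuning the Add-$\lambda$ Estimator Is of Order $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
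\maketitle

\begin{abstract}
We show that a leave-one-out choice of $\lambda$ brings the expected Kullback--Leibler error of the Add-$\lambda$ estimator within $11/(N+1)$ of that of the best $\lambda$, for \textbf{every} signal, \textbf{every} dimension and \textbf{every} sample size $N$. The order $1/N$ is optimal, and it persists when one smooths towards an arbitrary base distribution. For the usual marginal likelihood choice, the excess error need not even tend to zero. Up to logarithmic factors, we also attain the optimal rates of aggregation for arbitrary linear smoothers, without splitting the sample.
\end{abstract}

\section{Introduction}

This paper is about how much to smooth when estimating a discrete probability distribution.

Let $\Delta_p$ be the set of probability vectors on $[p]=\{1,\dots,p\}$. We observe i.i.d.\ variables $X_1,\dots,X_N$ whose law $\bbeta^\star\in\Delta_p$, the signal, is unknown, and we let $N_j$ count the occurrences of symbol $j$. Fix a base distribution $\bpi\in\Delta_p$ with positive entries. For $\lambda>0$, put
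\begin{equation}\label{eq:est}
\widehat\beta^\lambda_j=\frac{N_j+\lambda p\pi_j}{N+\lambda p},\qquad
R(\lambda)=\bE\KL(\bbeta^\star\|\widehat\bbeta^\lambda),\qquad
R^\star=\inf_{\lambda>0}R(\lambda),
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. For uniform $\bpi$, this is the Add-$\lambda$ estimator, which includes the rules of Laplace ($\lambda=1$) and Krichevsky--Trofimov ($\lambda=\frac12$). For general $\bpi$, it is the Dirichlet smoothing used in language modelling and information retrieval \cite{MP95,ZL02}.

Worst-case guarantees for these estimators are well understood; see \cite{Mou25}. Shang \cite{Sha26} recently determined $R(\lambda)$ up to universal constants, for uniform $\bpi$ and every $\bbeta^\star,p,N,\lambda$. His result shows that tuning matters: on a Zipf distribution, the Laplace estimator can be inconsistent while $R^\star$ decays polynomially. The best $\lambda$ depends on the signal, and \cite{Sha26} leaves open whether a data-dependent rule can attain the order of $R^\star$, even within the Zipf family.

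Data-dependent rules have been used for decades. They include marginal likelihood \cite{Goo65,MP95}, plug-in rules for squared error \cite{FH73}, and leave-one-out cross-validation \cite{Sto74,BHT84,ZL02}. Their theory is mostly asymptotic, or concerns other losses, as in the $\ell_1$ bounds of \cite{NVT26}. For uniform $\bpi$, the best finite-sample comparisons with $R^\star$ that we know in the literature come from the competitive framework \cite{OS15}, whose oracles are stronger than any Add-$\lambda$ estimator. Up to logarithms, the remainder is $\min\{N^{-2/3},p/N\}$ in \cite{HNSW25} (under Poisson sampling), and it is the number of distinct values among the counts, divided by $N$, in \cite{HO19}. Constant-factor optimality over local neighbourhoods is proved in \cite{YFT25}.

In the Gaussian sequence model much more is true. The James--Stein estimator \cite{JS61} matches the best linear shrinkage up to the cost of a bounded number of parameters, whatever the dimension, and Bellec and Yang \cite{BY20} extended this to ordered linear smoothers. We ask for the same in our problem, where the loss is unbounded and most counts may be zero:
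\begin{framed}
\noindent find a data-dependent $\widehat\lambda$ and an absolute constant $C$ such that
\[
\forall N,p\ge1,\quad\forall\bpi,\quad\forall\bbeta^\star\in\Delta_p,\qquad
\bE\KL(\bbeta^\star\|\widehat\bbeta^{\widehat\lambda})\le R^\star+\frac C{N+1}.
\]
\end{framed}
\noindent Section~\ref{sec:main} gives such a rule, and then treats arbitrary linear smoothers. Section~\ref{sec:comments} discusses consequences and optimality. The main proofs are in the appendices.

\subsection{Notation}
Logarithms are natural, and $\ve_j$ is the point mass at $j$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Subscripts list any parameters on which the constants depend. On $\Delta_p$ we have $\KL(u\|v)=\sum_j(u_j\log\frac{u_j}{v_j}-u_j+v_j)$, and each summand is nonnegative. For a finite multiset $S$, the multisets $S+y$ and $S-y$ have one more and one fewer copy of $y$. Sums over the elements or subsets of a multiset respect multiplicity.

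\section{Main Results}\label{sec:main}

Consider the penalized leave-one-out log-likelihood
\begin{equation}\label{eq:crit}
\mathcal C(\lambda)=\sum_{j:N_j\ge1}N_j\log\frac{N_j-1+\lambda p\pi_j}{N-1+\lambda p}
+2\log\frac{\lambda p}{N+\lambda p}+2\log\frac N{N+\lambda p}.
\end{equation}
The sum is nonpositive, so $\mathcal C(\lambda)\to-\infty$ as $\lambda\to0$ or $\lambda\to\infty$. Let $\widehat\lambda$ be the smallest maximizer of $\mathcal C$. Our main theorem is proved in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $N,p\ge1$, every base distribution $\bpi$ and every $\bbeta^\star\in\Delta_p$,
\[
\bE\KL(\bbeta^\star\|\widehat\bbeta^{\widehat\lambda})\le\inf_{\lambda>0}\bE\KL(\bbeta^\star\|\widehat\bbeta^\lambda)+\frac C{N+1}.
\]
For the Add-$\lambda$ estimator, that is, for uniform $\bpi$, one may take $C=11$.
\end{Theorem}

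The proof starts from the familiar device of adding one observation and using exchangeability; see \cite{FW02,MG22}. The difficulty is that the criterion is itself a leave-one-out sum, so deleting an observation changes many of its terms. Section~\ref{sec:why} explains how we control this effect.

\begin{Remark}
The proof uses only that $\widehat\lambda$ is a function of the counts with $\mathcal C'(\widehat\lambda)=0$, so a root found by bisection is enough. For uniform $\bpi$, it rests on an inequality that holds for every sequence of $N+1$ symbols. The bound $11/(N+1)$ on the excess logarithmic loss therefore holds for any exchangeable sequence.
\end{Remark}

The estimator \eqref{eq:est} is a convex combination of two estimators that are linear in the empirical measure. Our second theorem combines any number of these. Let $X_1,\dots,X_N$ be i.i.d.\ with law $P$ on a measurable space $\mathcal X$. Let $K_1,\dots,K_M:\mathcal X^2\to[0,\infty)$ be measurable, with each $K_k(y,\cdot)$ a probability density for a common reference measure. For $w\in\Delta_M$, put
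\[
K_w=\sum_{k=1}^Mw_kK_k,\qquad \widehat f_w=\frac1N\sum_{i=1}^NK_w(X_i,\cdot),\qquad
\CV(w)=-\sum_{i=1}^N\log\sum_{l\ne i}K_w(X_l,X_i).
\]
Examples of $\widehat f_{\ve_k}$ are fixed densities, histograms on any partitions, and kernel estimators with any bandwidths. We use $\CV$ only on $\mathcal W=\{w\in\Delta_M:\min_kw_k\ge\frac1{M(N+1)}\}$. There the set of $i$ whose inner sum vanishes does not depend on $w$, and we omit those terms. Let $w^\circ$ be the uniform weight vector and $w^k=(N\ve_k+w^\circ)/(N+1)\in\mathcal W$. Define
\begin{gather*}
\widehat w^{\rm C}\in\argmin_{w\in\mathcal W}\CV(w),\qquad \widehat w^{\rm MS}=\tfrac12(w^{\widehat k}+w^{\widehat l}),\qquad\text{where}\\
\widehat k\in\argmin_k\CV(w^k),\qquad
\widehat l\in\argmin_l\Bigl\{2\CV\bigl(\tfrac12(w^{\widehat k}+w^l)\bigr)+\CV(w^l)\Bigr\}.
\end{gather*}
The first rule is leave-one-out stacking of densities \cite{SW99}. The second borrows from the midpoint estimator of \cite{KRV22} and from $Q$-aggregation \cite{DRZ12}.

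\begin{Theorem}\label{thm:agg}
There is an absolute constant $C$ such that the following holds for all $N,M\ge2$, all kernels, every $P$ and every $\delta\in(0,1)$. Let $\Lambda=C(\log N)^{5/2}\log(MN)$. With probability at least $1-\delta$,
\begin{align*}
\KL(P\|\widehat f_{\widehat w^{\rm C}})&\le\inf_{w\in\Delta_M}\KL(P\|\widehat f_w)+\Lambda\,\frac{M\log(MN)+\log(1/\delta)}N,\\
\KL(P\|\widehat f_{\widehat w^{\rm MS}})&\le\min_{k\le M}\KL(P\|\widehat f_{\ve_k})+\Lambda\,\frac{\log(MN)+\log(1/\delta)}N.
\end{align*}
\end{Theorem}

The proof is in Appendix~\ref{app:agg}. It writes a leave-one-out sum exactly as an average of hold-out sums, using the extrapolation in sample size of Good and Toulmin \cite{GT56}.

\section{Comments}\label{sec:comments}
We discuss three aspects of these results:
\begin{enumerate}
\item why the cost of tuning does not depend on the dimension;
\item what Theorem~\ref{thm:main} gives for instance-specific rates;
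\item the optimality of the remainders, and the failure of marginal likelihood.
\end{enumerate}

\subsection{Why tuning costs a bounded number of parameters}\label{sec:why}

In a one-parameter likelihood with individual scores $d_i$, deleting observation $i$ moves the maximizer by about $d_i/\sum_kd_k^2$. The loss on that observation then grows by about $d_i^2/\sum_kd_k^2$, and these increments add up to one.

In a leave-one-out likelihood, an observation acts both as a test point and as a training point for the other copies of its symbol. Take $\bpi$ uniform and write $r(m)=m/(m+\lambda)$. Deleting an observation that has $m\ge1$ other copies changes the score, up to a term common to all observations, by
\[
(m+1)r(m)-m\,r(m-1)=2r(m)-r(m)r(m-1).
\]
The term $2r(m)$ is the effect of deleting an ordinary observation twice. The last term is monotone in $m$, and after centring it always moves $\widehat\lambda$ in the direction that helps to predict the deleted point. So the cost is at most that of deleting each observation twice from a one-parameter likelihood.

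For general $\bpi$ the correct centring depends on the symbol. The argument then fails for at most one value of each count. We handle that value by showing that the two neighbouring values of the count contribute enough curvature on average.

\subsection{Instance-specific rates without knowing the signal}

Let $\bpi$ be uniform. By \cite[Theorem 1]{Sha26}, an explicit function $r^2(\lambda)$ of $\bbeta^\star,p,N,\lambda$ satisfies $\frac1{14}r^2(\lambda)\le R(\lambda)\le12r^2(\lambda)$. The risk of $\widehat\bbeta^{\widehat\lambda}$ is thus at most $12\inf_\lambda r^2(\lambda)+11/(N+1)$ at every signal.

\paragraph{The Zipf distribution.}
Let $\beta_j^\star\propto j^{-\alpha}$ with $\alpha>1$, and let $p=\lfloor N^\iota\rfloor$ with $\iota>0$. By \cite[Theorem 1 and Corollary 2]{Sha26}, for large $N$,
\[
R^\star\asymp_{\alpha,\iota}\begin{cases}N^{\iota-1},&\iota\le1/\alpha,\\ N^{1/\alpha-1}\log N,&\iota>1/\alpha.\end{cases}
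\]
Dividing the bound of Theorem~\ref{thm:main} by $R^\star$ gives the following.

\begin{Corollary}
For every $\alpha>1$ and $\iota>0$,
\[
\bE\KL(\bbeta^\star\|\widehat\bbeta^{\widehat\lambda})\le\Bigl(1+O_{\alpha,\iota}\bigl(N^{-\min\{\iota,1/\alpha\}}\bigr)\Bigr)R^\star.
\]
\end{Corollary}

This answers the adaptation question of \cite[Section 3.2]{Sha26}. One rule attains the oracle rate, and also the oracle constant, for all $\alpha$ and on both sides of the phase transition. It covers $\alpha>3$, where \cite{Sha26} notes that a remainder $N^{-2/3}$ exceeds the oracle risk.

\subsection{Other comments}

\subsubsection{The order $1/N$ cannot be improved}
The next two propositions concern uniform $\bpi$ and are proved in Appendix~\ref{app:other}. The first applies to all estimators, whether or not they have the Add-$\lambda$ form.

\begin{Proposition}\label{prop:lower}
For all $N\ge1$, $p\ge2$ and every estimator $\widetilde\bbeta$, some $\bbeta^\star\in\Delta_p$ satisfies
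$\bE\KL(\bbeta^\star\|\widetilde\bbeta)\ge R^\star+e^{-14}/(N+1)$.
\end{Proposition}

\noindent Combining this with Theorem~\ref{thm:main} identifies the price of tuning:
\begin{framed}
\[
\forall N\ge1,\ \forall p\ge2,\qquad
\inf_{\widetilde\bbeta}\ \sup_{\bbeta^\star\in\Delta_p}\Bigl\{\bE\KL(\bbeta^\star\|\widetilde\bbeta)-R^\star\Bigr\}\asymp\frac1N.
\]
\end{framed}

\subsubsection{Marginal likelihood is not instance-optimal}
Since $\widehat\bbeta^\lambda$ is the posterior mean under a Dirichlet prior, the standard empirical Bayes choice is a maximizer $\widetilde\lambda\in[0,\infty]$ of the log marginal likelihood
\[
\mathcal M(\lambda)=\sum_{j=1}^p\sum_{k=0}^{N_j-1}\log(k+\lambda)-\sum_{k=0}^{N-1}\log(k+\lambda p),
\]
with the endpoints understood as limits.

\begin{Proposition}\label{prop:ml}
There is an absolute constant $C_0$ such that, whenever $\sqrt N\le p\le N/C_0$, some $\bbeta^\star\in\Delta_p$ satisfies
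\[
R^\star\le\frac pN\qquad\text{and}\qquad\bE\KL(\bbeta^\star\|\widehat\bbeta^{\widetilde\lambda})\gtrsim\frac pN\log\log\frac Np.
\]
\end{Proposition}

For $p=\lceil\sqrt N\rceil$, the ratio to the oracle risk is unbounded. For $p=\lfloor\varepsilon N\rfloor$ with $\varepsilon$ small and fixed, the excess risk stays bounded away from zero as $N\to\infty$.

\subsubsection{Aggregation on a single sample}
Aggregation of densities \cite{Yan00,Lec06,RT07} and oracle inequalities for multi-fold cross-validation \cite{VDV06} use a separate validation sample. They compare with estimators trained on fewer than $N$ points. The oracle in Theorem~\ref{thm:agg} uses all $N$ points and is chosen after seeing them. Such inequalities are known for linear estimators in Gaussian regression \cite{LB06,Bel18}. For earlier work on leave-one-out in density estimation, see \cite{Hal87} for the KL loss and \cite{Cel14,AL16} for the $L^2$ loss.

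The remainders in Theorem~\ref{thm:agg} do not involve the error of the oracle. They are optimal up to logarithmic factors. Indeed, for kernels that ignore the data, model selection aggregation already costs $(\log M)/N$ \cite{Lec06}, and convex aggregation contains the estimation of a distribution on $M\le N$ symbols, which costs $M/N$. Mixing is also necessary. To choose one of the fixed laws $\mathrm{Ber}(\frac14)$ and $\mathrm{Ber}(\frac34)$ when $P=\mathrm{Ber}(\frac12\pm N^{-1/2})$ incurs an excess error of order $N^{-1/2}$.

\section{Summary}
The smoothing parameter of the Add-$\lambda$ estimator can be learned at an additive cost of exact order $1/N$, uniformly over signals and dimensions. The same upper bound holds for every base distribution. Penalized leave-one-out likelihood attains it, and marginal likelihood does not.

Two questions remain. The first is to find the best constant in Theorem~\ref{thm:main}. The second is whether the logarithmic factors of Theorem~\ref{thm:agg} can be removed when one compares in expectation with fixed weights, as Theorem~\ref{thm:main} does for Dirichlet smoothing.

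\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $X_0$ be one more independent observation. Let $n_j$ count the occurrences of $j$ among $X_0,\dots,X_N$, and put $m_i=n_{X_i}-1$ and $\mu_j=N\pi_j$. We parametrize by $\rho=N/(N+\lambda p)\in(0,1)$, and write $\rho'=(N-1)/(N-1+\lambda p)\le\rho$. For real $m\ge0$, define
\[
q(j,m;\rho)=\rho\frac mN+(1-\rho)\pi_j,\qquad
d(j,m;\rho)=\frac{m/N-\pi_j}{q(j,m;\rho)},\qquad
r_j(m)=\frac m{m+\lambda p\pi_j},
\]
and let $r_j(m)=0$ for $m<0$. Then $\widehat\beta_j^\lambda=q(j,N_j;\rho)$ and $d=\partial_\rho\log q$. The score $d$ has the sign of $m-\mu_j$. It is increasing in $m$ and nonincreasing in $\rho$, and
\begin{equation}\label{eq:rd}
r_j(m)-\rho=\rho(1-\rho)\,d(j,m;\rho),\qquad-\frac1{1-\rho}\le d(j,m;\rho)\le\frac1\rho.
\end{equation}
Write $q_i(\rho)=q(X_i,m_i;\rho)$ and $d_i(\rho)=d(X_i,m_i;\rho)$. Let $\rho_i$ be the value of $\rho$ that \eqref{eq:crit} selects from the $N$ observations other than $X_i$. By exchangeability, for every fixed $\lambda$,
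\begin{equation}\label{eq:exch}
(N+1)\Bigl(\bE\KL(\bbeta^\star\|\widehat\bbeta^{\widehat\lambda})-R(\lambda)\Bigr)=\bE\sum_{i=0}^N\log\frac{q_i(\rho)}{q_i(\rho_i)}.
\end{equation}

We add four artificial indices $k$: two with $q_k(\rho)=\rho$ and $d_k(\rho)=1/\rho$, and two with $q_k(\rho)=1-\rho$ and $d_k(\rho)=-1/(1-\rho)$. Sums over $k$ run over the $N+1$ observations and these four indices. Put $h(\rho)=\sum_kd_k(\rho)$. This function decreases strictly from $+\infty$ to $-\infty$.

\subsection{The effect of one deletion}

\begin{Lemma}\label{lem:del}
For $0\le i\le N$, we have $h(\rho_i)=2d_i(\rho_i)+e(X_i,m_i;\rho_i)$, where
\[
e(j,m;\rho)=\frac{\rho\rho'-r_j(m)r_j(m-1)}{\rho(1-\rho)}.
\]
\end{Lemma}
\begin{proof}
Differentiating \eqref{eq:crit}, and using \eqref{eq:rd} for $h$, we get
\begin{align*}
-\lambda\mathcal C'(\lambda)&=\sum_jN_jr_j(N_j-1)-N\rho'+2(1-2\rho),\\
\rho(1-\rho)h(\rho)&=\sum_jn_jr_j(n_j-1)-(N+1)\rho+2(1-2\rho).
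\end{align*}
Take for $(N_j)$ the counts without $X_i$. With $j=X_i$ and $m=m_i$, the second sum exceeds the first by
\begin{equation}\label{eq:inc}
(m+1)r_j(m)-m\,r_j(m-1)=r_j(m)\bigl(2-r_j(m-1)\bigr)\in[0,2].
\end{equation}
In the same way, $(N+1)\rho-N\rho'=\rho(2-\rho')$. At $\rho=\rho_i$ we have $\mathcal C'=0$, so
$\rho(1-\rho)h(\rho)=2(r_j(m)-\rho)+\rho\rho'-r_j(m)r_j(m-1)$. Now use \eqref{eq:rd}.
\end{proof}

The function $e$ is nonincreasing in $m$. Since $\rho=r_j(\mu_j)$ and $\rho'=r_j(\mu_j-\pi_j)$,
\[
e(j,\mu_j;\rho)=\frac{r_j(\mu_j-\pi_j)-r_j(\mu_j-1)}{1-\rho}\in\Bigl[0,\frac1{1-\rho}\Bigr],\qquad e(j,\mu_j+1;\rho)\le0.
\]
We define a centring $\bar e$ and a set of regular observations as follows.
\begin{enumerate}
\item If $\bpi$ is uniform, let $\bar e(\rho)=e(j,N/p;\rho)$, which does not depend on $j$, and call every observation regular. With $a=(N-1)/p$ and $b=(N/p-1)_+\le a$,
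\[
\bar e(\rho)=\frac{a-b}{b+\lambda}\cdot\frac{N/p+\lambda}{a+\lambda}.
\]
This is nonincreasing in $\lambda$, hence nondecreasing in $\rho$.
\item Otherwise, let $\bar e=0$, and call $i$ regular unless $\mu_{X_i}<m_i<\mu_{X_i}+1$.
\end{enumerate}
In both cases $\bar e$ is nondecreasing, $0\le\bar e(\rho)\le1/(1-\rho)$, and every regular $i$ satisfies
\begin{equation}\label{eq:sign}
(m_i-\mu_{X_i})\bigl(e(X_i,m_i;\rho)-\bar e(\rho)\bigr)\le0\qquad\text{for all }\rho.
\end{equation}

Let $\bar\rho$ be the unique root of $h=\bar e$, and abbreviate $d_k=d_k(\bar\rho)$. By concavity, for every $\rho\in(0,1)$,
\begin{equation}\label{eq:slack}
\sum_{i=0}^N\log\frac{q_i(\rho)}{q_i(\bar\rho)}\le(\rho-\bar\rho)\sum_{i=0}^Nd_i
=(\rho-\bar\rho)\Bigl(\bar e(\bar\rho)+\frac2{1-\bar\rho}-\frac2{\bar\rho}\Bigr)\le3.
\end{equation}
It remains to compare $\bar\rho$ with $\rho_i$. Put $\tau_i=\bar\rho-\rho_i$ and $y_i=\tau_id_i$. Each $q_k$ is affine, so $q_k(\rho_i)/q_k(\bar\rho)=1-\tau_id_k>0$ and $d_k(\rho_i)=d_k/(1-\tau_id_k)$. The loss that we must bound is therefore
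\[
\log\frac{q_i(\bar\rho)}{q_i(\rho_i)}=-\log(1-y_i),
\]
which is positive only if $y_i>0$. Subtracting $h(\bar\rho)=\bar e(\bar\rho)$ from the identity of Lemma~\ref{lem:del} gives
\begin{equation}\label{eq:key}
\sum_k\bigl(d_k(\rho_i)-d_k\bigr)=\tau_i\sum_k\frac{d_k^2}{1-\tau_id_k}=\frac{2d_i}{1-y_i}+e(X_i,m_i;\rho_i)-\bar e(\bar\rho).
\end{equation}

\subsection{Regular observations}

\begin{Lemma}\label{lem:reg}
For every sample, $\sum_{i\ \mathrm{regular}}-\log(1-y_i)\le8$.
\end{Lemma}
\begin{proof}
Let $i$ be regular with $y=y_i>0$. Then $d_i$, $\tau_i$ and $m_i-\mu_{X_i}$ have the same sign. By \eqref{eq:sign} and the monotonicity of $\bar e$, we have $d_i\,(e(X_i,m_i;\rho_i)-\bar e(\bar\rho))\le0$. Multiplying \eqref{eq:key} by $d_i$ gives
\[
y\sum_k\frac{d_k^2}{1-\tau_id_k}\le\frac{2d_i^2}{1-y}.
\]
Keep only those $k$ for which $d_k$ has the sign $\sigma$ of $d_i$, and let $D_\sigma$ be the sum of $d_k^2$ over them. Each retained term is at least $d_k^2$. By \eqref{eq:rd}, three of the retained indices, namely $i$ and two artificial ones, have $|d_k|\ge|d_i|$. Their terms exceed $d_k^2$ by at least $d_i^2y/(1-y)$. Hence
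\[
y(1-y)D_\sigma\le(2-3y^2)d_i^2.
\]
The convex function $4(1-y)^{3/2}$ lies above its tangent at $y=\frac59$, so
\[
4(1-y)^{3/2}\ge\tfrac{92}{27}-4y=2-3y^2+3\bigl(y-\tfrac23\bigr)^2+\tfrac2{27}\ge2-3y^2.
\]
It follows that $-\log(1-y)\le y/\sqrt{1-y}\le4d_i^2/D_\sigma$. Each of the two signs thus contributes at most $4$.
\end{proof}

For uniform $\bpi$, equations \eqref{eq:exch}, \eqref{eq:slack} and Lemma~\ref{lem:reg} prove Theorem~\ref{thm:main} with $C=3+8=11$.

\subsection{The remaining observations}

From now on $\bpi$ is not uniform, so $\bar e=0$ and $h(\bar\rho)=0$. Put $D=\sum_kd_k^2$. For an irregular $i$ we have $m_i\ge1$ and $d_i>0>d(X_i,m_i-1;\bar\rho)$. Write $d_i^-=|d(X_i,m_i-1;\bar\rho)|$.

\begin{Lemma}\label{lem:irr}
For every sample,
\[
\sum_{i\ \mathrm{irregular}}-\log(1-y_i)\le320+40T,\qquad\text{where}\quad T=\frac1D\sum_{i\ \mathrm{irregular}}d_id_i^-.
\]
\end{Lemma}
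\begin{proof}
Let $i$ be irregular with $y_i>0$, so that $\rho_i<\bar\rho$. Since $\rho'\le\rho\le r_{X_i}(m_i)$, \eqref{eq:rd} gives
\[
e(X_i,m_i;\rho_i)\le\rho_i\,|d(X_i,m_i-1;\rho_i)|\le\min\Bigl\{\frac{\rho_i}{1-\rho_i},\,d_i^-\Bigr\}.
\]
All terms of the first sum in \eqref{eq:key} are nonnegative, and its right side is $2d_i(\rho_i)+e(X_i,m_i;\rho_i)$. Keeping $k=i$ and the two positive artificial scores, we get
\[
\frac2{\rho_i}-\frac2{\bar\rho}\le d_i(\rho_i)+d_i+\frac{\rho_i}{1-\rho_i}\le\frac1{\rho_i}+\frac1{\bar\rho}+\frac{\rho_i}{1-\rho_i}.
\]
If $\rho_i\le\frac12$, this gives $\rho_i\ge\bar\rho/4$, which is trivial if $\rho_i>\frac12$. Hence $y_i\le\tau_i/\bar\rho\le\frac34$.

Keeping instead the two negative artificial scores, we get $\frac2{1-\bar\rho}\le\frac2{\rho_i}+\frac3{1-\rho_i}$. If $\bar\rho\ge\frac12$, then $\rho_i\ge\frac18$ and so $1-\rho_i\le10(1-\bar\rho)$, which is trivial if $\bar\rho<\frac12$. Hence $1-\tau_id_k\le(1-\rho_i)/(1-\bar\rho)\le10$ for all $k$.

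Now \eqref{eq:key} yields $\tau_iD/10\le8d_i+d_i^-$. Therefore $-\log(1-y_i)\le4y_i\le40(8d_i^2+d_id_i^-)/D$, and we sum over $i$.
\end{proof}

\begin{Lemma}\label{lem:stab}
For fixed $j$ and $m\ge0$, replacing one of the $N+1$ observations changes $d(j,m;\bar\rho)^2/D$ by at most an absolute factor.
\end{Lemma}
\begin{proof}
Let $h_1,h_2$ be the functions $h$ of the two samples, with roots $x_1\le x_2$. By \eqref{eq:inc}, $|h_1(x)-h_2(x)|\le2/(x(1-x))$. Let $x$ be the point of $[x_1,x_2]$ closest to $\frac12$. Bounding $h_1(x_1)-h_1(x)$ and $h_2(x)-h_2(x_2)$ from below by the artificial scores, we obtain
\[
\Bigl(\frac1{x_1}-\frac1x\Bigr)+\Bigl(\frac1{1-x_2}-\frac1{1-x}\Bigr)\le\frac1{x(1-x)}.
\]
Either $x=x_1$ or $x\le\frac12$, so $x\le3x_1$. Either $x=x_2$ or $x\ge\frac12$, so $x_2\le2x$. Thus $x_2\le6x_1$, and symmetrically $1-x_1\le6(1-x_2)$. Every $q(j,m;\cdot)$, and hence every score, changes by a factor at most $6$ between $x_1$ and $x_2$.

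It remains to compare $\sum_kd_k(\rho)^2$ for the two samples at the same $\rho$. By \eqref{eq:rd}, $\rho(1-\rho)(\sum_kd_k(\rho)^2)^{1/2}$ is the Euclidean norm of the vector with entries
\[
\sqrt{n_j}\,\bigl(r_j(n_j-1)-\rho\bigr)\quad(j\in[p]),\qquad\sqrt2\,\rho,\qquad\sqrt2\,(1-\rho).
\]
This norm is at least $1$. A replacement alters two entries, each by at most $2$, because $0\le r_j(m)-r_j(m-1)\le1/m$ for integers $m\ge1$. So the norm changes by a factor at most $5$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}

By \eqref{eq:exch}, \eqref{eq:slack} and Lemmas~\ref{lem:reg} and \ref{lem:irr}, it suffices to prove $\bE T\lesssim1$. Symbol $j$ contributes to $T$ only if $\mu_j$ is not an integer and $n_j=v_j:=\lceil\mu_j\rceil+1$. Note that $2\le v_j\le N+1$.

Suppose first that $n_j=v_j=N+1$. Then all observations equal $j$, and
\[
d_i^-\le\frac{\pi_j-(N-1)/N}{(1-\bar\rho)\pi_j}\le\frac1{N(1-\bar\rho)}.
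\]
So $\sum_i(d_i^-)^2\le2/(1-\bar\rho)^2\le D$, and $T\le1$ by Cauchy--Schwarz.

Now fix $j$ with $v=v_j\le N$, and define two functions of the counts,
\[
A=d(j,v-2;\bar\rho)^2/D,\qquad B=d(j,v;\bar\rho)^2/D.
\]
Since $0<d(j,v-1;\bar\rho)\le d(j,v;\bar\rho)$, the contribution of $j$ is at most $v\sqrt{AB}\,\one_{\{n_j=v\}}$. We may assume $0<\beta_j^\star<1$. The binomial probabilities satisfy
\[
\frac{\bP(n_j=v)^2}{\bP(n_j=v-1)\bP(n_j=v+1)}=\frac{(v+1)(N+2-v)}{v(N+1-v)}\le4.
\]
Given $n_j=l$, the counts are those of $l$ copies of $j$ together with the first $N+1-l$ terms of an i.i.d.\ sequence from $\bbeta^\star$ conditioned to avoid $j$. In this coupling, consecutive values of $l$ differ by one replacement. By Cauchy--Schwarz and Lemma~\ref{lem:stab},
\begin{align*}
\bE\bigl[v\sqrt{AB}\,\one_{\{n_j=v\}}\bigr]
&\lesssim v\,\bP(n_j=v)\sqrt{\bE[A\mid n_j=v-1]\,\bE[B\mid n_j=v+1]}\\
&\le v\,\bE\bigl[A\one_{\{n_j=v-1\}}+B\one_{\{n_j=v+1\}}\bigr]
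\le2\,\bE\Bigl[\frac1D\sum_{i:X_i=j}d_i^2\Bigr].
\end{align*}
The last expression sums over $j$ to at most $2$. \qed

\section{Proof of Theorem~\ref{thm:agg}}\label{app:agg}

Put $\ell=\log(9N)$ and $S=\{X_1,\dots,X_N\}$. For a bounded function $g(x;S)$, let
\[
\Dev(g)=\sum_{y\in S}g(y;S-y)-N\int g(x;S)\,P(\dd x),\qquad V(g)=N\int g(x;S)^2\,P(\dd x).
\]
A \emph{ratio statistic} is a function of the form
\[
u(x;S)=\frac{\sum_{y\in S}c(y,x)z(y,x)}{\sum_{y\in S}c(y,x)},\qquad\text{with }0/0=0,
\]
where $c\ge0$ and $|z|\le1$ are measurable. The proof rests on the following inequality.

\begin{Lemma}\label{lem:bern}
For every ratio statistic $u$, every $P$ and every $t\ge\ell$, with probability at least $1-e^{-t}$,
\[
|\Dev(u)|\lesssim\ell\sqrt{t\,V(u)}+\ell^{5/2}t.
\]
\end{Lemma}

We first prove it on a set where no point has much influence, and then cover most of $\mathcal X$ by $O(\ell)$ such sets. The facts on Poisson processes that we use are stated in Appendix~\ref{app:aux}.

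\subsection{A block with bounded influences}

\begin{Lemma}\label{lem:block}
Let $\nu$ be a measure of mass at most $N$ on a set $A\subseteq\mathcal X$, let $S_0$ be a fixed finite multiset in $\mathcal X$, and let $b\ge1$. Suppose that
\[
W(y,x)=\frac{c(y,x)}{c(y,x)+\sum_{y'\in S_0}c(y',x)}
\]
satisfies $\int W(y,\cdot)\,\dd\nu\le b$ and $\int W(\cdot,x)\,\dd\nu\le b$ for all $x,y\in A$. Let $\Pi$ be a Poisson process with intensity $\nu$, and put
\[
u_1(x;\Pi)=u(x;S_0+\Pi),\qquad V_1=\int u_1(x;\Pi)^2\,\nu(\dd x),\qquad
Z=\sum_{y\in\Pi}u_1(y;\Pi-y)-\int u_1(x;\Pi)\,\nu(\dd x).
\]
For $t\ge1$, with probability at least $1-3e^{-t}$, we have $|Z|\lesssim\sqrt{\ell tV_1}+(\ell+b\sqrt\ell)\,t$.
\end{Lemma}

\begin{proof}
\textbf{Step 1: extrapolation.} For real $\theta$, define
\[
T_\theta F(\Pi)=\sum_{\Pi'\subseteq\Pi}\theta^{|\Pi'|}(1-\theta)^{|\Pi|-|\Pi'|}F(\Pi').
\]
For $\theta\in[0,1]$, this is the mean of $F$ when each point is retained with probability $\theta$. The identity $T_\theta T_{\theta'}=T_{\theta\theta'}$ is polynomial in $(\theta,\theta')$, so it holds for all real values. For $\theta\in[1,\frac32]$, let $u_\theta(x;\cdot)=T_\theta u_1(x;\cdot)$.

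Fix $x$. Write $c_y=c(y,x)$, $z_y=z(y,x)$, $a_y(s)=1-e^{-sc_y}$ and $c_0=\sum_{y\in S_0}c_y$. Let $\theta_y=\theta$ for points of $\Pi$ and $\theta_y=1$ for points of $S_0$. Using $1/v=\int_0^\infty e^{-sv}\dd s$ and multilinearity in the retention indicators, we find
\[
u_\theta(x;\Pi)=\int_0^\infty I(s)\,\dd s,\qquad
I(s)=\sum_{y\in S_0+\Pi}\theta_yc_yz_ye^{-sc_y}\prod_{y'\in S_0+\Pi-y}\bigl(1-\theta_{y'}a_{y'}(s)\bigr).
\]
Let $G(s)=e^{-sc_0}\prod_{y\in\Pi}(1-a_y(s)/2)$. Since $|1-\theta a|\le1-a/2$ for $a\in[0,1]$, we have $|I|\le-3G'$. Hence $|u_\theta|\le3$.

Put $\omega(y,x;\Pi)=\int_0^\infty c_ye^{-sc_y}G(s)\,\dd s$. Adding $y$ to $\Pi$ changes $I$ by at most $\frac32c_ye^{-sc_y}G+\frac92a_y\cdot(-G')$, and $\int a_y\cdot(-G')\le\omega$ by parts. Therefore
\begin{equation}\label{eq:infl}
|u_\theta(x;\Pi+y)-u_\theta(x;\Pi)|\le6\,\omega(y,x;\Pi),\qquad
\omega(y,x;\Pi)\le W(y,x),\qquad\sum_{y\in\Pi}\omega(y,x;\Pi-y)\le2.
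\end{equation}
The second bound uses $G(s)\le e^{-sc_0}$. The third holds because the sum is at most $2\int(-G')$.

\textbf{Step 2: concentration of the variance.} Let $V_\theta(\Pi)=\int u_\theta(x;\Pi)^2\nu(\dd x)$. Let $\bE_\theta$ denote expectation for a Poisson process with intensity $\nu/\theta$, and put $m(\theta)=\bE_\theta V_\theta$. By \eqref{eq:infl}, adding a point changes $V_\theta$ by at most $36b$. Let $\Pi^*$ be $\Pi+y$ or $\Pi-y$, and evaluate $\omega$ at the smaller of $\Pi$ and $\Pi^*$. From $v^2-w^2\le2v(v-w)$ and Cauchy--Schwarz,
\[
\bigl(V_\theta(\Pi)-V_\theta(\Pi^*)\bigr)_+^2\le144\,b\int u_\theta(x;\Pi)^2\,\omega(y,x)\,\nu(\dd x).
\]
By \eqref{eq:infl} again,
\[
\int\bigl(V_\theta(\Pi)-V_\theta(\Pi+y)\bigr)_+^2\nu(\dd y)+\sum_{y\in\Pi}\bigl(V_\theta(\Pi)-V_\theta(\Pi-y)\bigr)_+^2\le(144b^2+288b)V_\theta(\Pi).
\]
Lemma~\ref{lem:herbst} applies with $a=900b^2$ and gives
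\begin{equation}\label{eq:mgf}
\log\bE_\theta e^{sV_\theta}\le\frac{s\,m(\theta)}{1-as},\qquad|s|\le\frac1{2a}.
\end{equation}
Taking $\theta=1$ and $s=-1/(2a)$, we get $m(1)\le\frac32V_1+3at$ with probability at least $1-e^{-t}$.

\textbf{Step 3: comparison of the means.} Let $\nabla_yF(\Pi)=F(\Pi+y)-F(\Pi)$. Then $\nabla_yT_\theta=\theta T_\theta\nabla_y$. Also $\bE_\theta T_\theta F=\bE_1T_{1/\theta}T_\theta F=\bE_1F$ for bounded $F$. The Fock space identity \eqref{eq:fock} therefore gives
\[
m(\theta)=\sum_{k\ge0}\frac{\theta^k}{k!}\iint\bigl(\bE_1\nabla_{y_1}\cdots\nabla_{y_k}u_1(x;\cdot)\bigr)^2\nu^{\otimes k}(\dd y)\,\nu(\dd x).
\]
The coefficients are nonnegative, and $m(\frac32)\le9N$. From now on, fix $\theta=(\frac32)^{1/\ell}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
m(\theta)\le m(1)^{1-1/\ell}(9N)^{1/\ell}\le e\,(m(1)+1).
\end{equation}

\textbf{Step 4: decoupling.} Let $\varepsilon=1-1/\theta\asymp1/\ell$. Put each point of $\Pi$ in $\Pi''$ with probability $\varepsilon$, and in $\Pi'$ otherwise. Then $\Pi'$ and $\Pi''$ are independent Poisson processes with intensities $\nu/\theta$ and $\varepsilon\nu$. Define
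\[
Z'=\frac1\varepsilon\sum_{y\in\Pi''}u_\theta(y;\Pi')-\int u_\theta(x;\Pi')\,\nu(\dd x).
\]
Since $T_{1/\theta}u_\theta=u_1$, we have $\bE[Z'\mid\Pi]=Z$. For $|s|\le\varepsilon/3$, the Laplace transform of $\Pi''$ and the bound $e^v-1-v\le v^2$ on $[-1,1]$ give $\bE[e^{sZ'}\mid\Pi']\le\exp(s^2V_\theta(\Pi')/\varepsilon)$. By Jensen's inequality and \eqref{eq:mgf},
\[
\bE e^{sZ}\le\exp\bigl(2s^2m(\theta)/\varepsilon\bigr),\qquad|s|\le\min\bigl\{\varepsilon/3,\sqrt{\varepsilon/(2a)}\bigr\}.
\]
So $|Z|\lesssim\sqrt{\ell t\,m(\theta)}+(\ell+b\sqrt\ell)t$ with probability at least $1-2e^{-t}$. We conclude with \eqref{eq:holder} and the bound on $m(1)$ from Step 2.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bern}}

Let $t\ge1$, $\nu=NP/2$ and $b=48\ell$. Let $S^-,S^+$ be independent Poisson processes with intensity $\nu$, and put $S=S^-+S^+$. The event $|S|=N$ has probability at least $1/(e\sqrt N)$. Given this event, $S$ is an i.i.d.\ sample that has been split by fair coins. Define $W$ as in Lemma~\ref{lem:block} with $S_0=S^-$, and put
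\[
\varrho(x)=\sum_{y\in S^+}W(y,x),\qquad\mathcal G=\Bigl\{\int(\varrho-b/4)_+\,\dd\nu\le1\Bigr\}.
\]

\paragraph{Most splits are good.} Fix $x$, and fix any $S$ with $|S|=N$. If at most $b/4$ of the weights $c_y=c(y,x)$, $y\in S$, are positive, then $\varrho(x)\le b/4$. Otherwise choose $\tau>0$ such that the numbers $\alpha_y=\min\{1,c_y/\tau\}$ sum to $b/4$. If $\sum_{y\in S^-}\alpha_y\ge1$, then $\sum_{y\in S^-}c_y\ge\tau$, so $W(y,x)\le\alpha_y$ and again $\varrho(x)\le b/4$. The opposite event has probability at most
\[
e\prod_{y\in S}\bigl(1-\tfrac12(1-e^{-\alpha_y})\bigr)\le e^{1-b/16}=e\,(9N)^{-3}.
\]
As $\varrho\le N$, Markov's inequality gives $\bP(\mathcal G^c\mid S)\le1/N$.

\paragraph{Construction of the blocks.} Let $U_0=\mathcal X$. Given $U_k$, define
\begin{gather*}
h_k(y)=\int_{U_k}W(y,x)\,\nu(\dd x),\qquad U_k'=\{y\in U_k:h_k(y)\le b\},\\
A_k=\Bigl\{x\in U_k':\int_{U_k'}W(y,x)\,\nu(\dd y)\le b\Bigr\},\qquad U_{k+1}=U_k\setminus A_k.
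\end{gather*}
These sets depend only on $S^-$. Put $g_k=\one_{U_k}\min\{1,h_k/b\}$. By Fubini's theorem,
\[
\int g_k\,\dd\nu=\nu(U_k\setminus U_k')+\frac1b\int_{U_k}\int_{U_k'}W(y,x)\,\nu(\dd y)\,\nu(\dd x)\ge\nu(U_{k+1}).
\]
Let $J=\lceil\log_2N\rceil$. Outside an event $\mathcal B$ of probability at most $(4J+1)e^{-t}$, the following three statements hold.
\begin{enumerate}
\item For each $k<J$, the conclusion of Lemma~\ref{lem:block} holds with $A=A_k$, with $\Pi$ the part of $S^+$ in $A_k$, and with $S_0$ the rest of $S$. Here we condition on $S^-$ and on $S^+$ outside $A_k$. The hypotheses hold because enlarging $S_0$ decreases $W$.
\item For each $k<J$, $\int g_k\,\dd\nu\le2\sum_{y\in S^+}g_k(y)+2t$. This follows from $\bE[\exp(-\sum_{S^+}g_k)\mid S^-]\le\exp(-\frac12\int g_k\,\dd\nu)$.
\item At most $2\nu(U_J)+t$ points of $S^+$ lie in $U_J$, by the Chernoff bound.
\end{enumerate}
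On $\mathcal G\setminus\mathcal B$, the second statement gives
\[
\nu(U_{k+1})\le\frac2b\int_{U_k}\varrho\,\dd\nu+2t\le\frac12\nu(U_k)+3t,
\]
so $\nu(U_J)\le7t$. Let $Z^+=\sum_{y\in S^+}u(y;S-y)-\int u(x;S)\,\nu(\dd x)$. Summing over the blocks with Cauchy--Schwarz, and using $|u|\le1$ on $U_J$, we obtain
\begin{equation}\label{eq:Zplus}
|Z^+|\lesssim\ell\sqrt{t\,V(u)}+\ell^{5/2}t\qquad\text{on }\mathcal G\setminus\mathcal B.
\end{equation}

\paragraph{Averaging over the split.} Condition on $|S|=N$. Then $\Dev(u)=2\bE[Z^+\mid S]$ and $|Z^+|\le2N$, and the right side of \eqref{eq:Zplus} depends only on $S$. By Markov's inequality, $\bP(\mathcal B\mid S)\le1/N$ except with probability $eN^{3/2}(4J+1)e^{-t}$. For such $S$, the splits outside $\mathcal G\setminus\mathcal B$ contribute at most $8$ to $|\Dev(u)|$. Replacing $t$ by $t+C\ell$ proves the lemma. \qed

\subsection{End of the proof of Theorem~\ref{thm:agg}}

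Let $B=M(N+1)$ and $F_w(x;S)=\sum_{y\in S}K_w(y,x)$. For $v,w\in\mathcal W$ we have $K_w\le BK_v$, so $F_v$ and $F_w$ vanish together. Where they vanish, we set $\log(F_w/F_v)=0$. Define
\[
L(w)=-N\int\log\frac{F_w}{F_{w^\circ}}\,\dd P,\qquad
\Gap(v,w)=\frac{L(v)+L(w)}2-L\Bigl(\frac{v+w}2\Bigr),\qquad Y=L-\CV.
\]
Since $\Gap(v,w)=N\int\log\cosh(\frac12\log\frac{F_w}{F_v})\,\dd P$, we have $0\le\Gap(v,\frac{v+w}2)\le\Gap(v,w)$.

\paragraph{One pair of weights.} Fix $v,w\in\mathcal W$ and $t\ge\ell$. For $s\in(0,1)$, put $\kappa_s=\min\{s,1-s\}$ and $g_s=(F_w-F_v)/((1-s)F_v+sF_w)$, with $0/0=0$. The first two derivatives of $s\mapsto\log((1-s)F_v+sF_w)$ are $g_s$ and $-g_s^2$. Hence
\[
Y(w)-Y(v)=\int_0^1\Dev(g_s)\,\dd s,\qquad\Gap(v,w)=\frac12\int_0^1\kappa_sV(g_s)\,\dd s.
\]
The function $\kappa_sg_s$ is a ratio statistic with $c=(1-s)K_v+sK_w$. By Lemma~\ref{lem:bern}, for each $s$, with probability at least $1-e^{-t}$,
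\[
|\Dev(g_s)|\le\tfrac16\kappa_sV(g_s)+C\ell^{5/2}t/\kappa_s.
\]
With probability at least $1-NBe^{-t}$, this fails only on a set of $s$ of measure at most $1/(NB)$. On that set, and where $\kappa_s<1/(NB)$, we use $|\Dev(g_s)|\le2NB$. Integrating over $s$ gives
\begin{equation}\label{eq:pair}
|Y(w)-Y(v)|\le\tfrac13\Gap(v,w)+\Gamma,\qquad\Gamma=C'\ell^{5/2}t\log B.
\end{equation}

\paragraph{Convex aggregation.} The set $\mathcal W$ has a $1/N$-net of size at most $(1+N\log B)^M$ for the distance $\max_k|\log(v_k/w_k)|$. Moving to the nearest point of the net changes $L$ and $\CV$ by at most $1$. With $t\asymp M\log B+\log(1/\delta)$ and a larger $C'$, inequality \eqref{eq:pair} therefore holds for all $v,w\in\mathcal W$, with probability at least $1-\delta/2$. Let $v=\widehat w^{\rm C}$ and $w\in\mathcal W$. From $\CV(v)\le\CV(\frac{v+w}2)$,
\[
L(v)\le L\Bigl(\frac{v+w}2\Bigr)+\Gap(v,w)+\Gamma=\frac{L(v)+L(w)}2+\Gamma.
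\]
Thus $L(\widehat w^{\rm C})\le L(w)+2\Gamma$.

\paragraph{Model selection aggregation.} With $t\asymp\log B+\log(1/\delta)$, inequality \eqref{eq:pair} holds for all pairs $(w^k,w^l)$ and $(w^k,\frac12(w^k+w^l))$, with probability at least $1-\delta/2$. Write $v=w^{\widehat k}$, $\bar w^l=\frac12(v+w^l)$ and $\gamma_l=\Gap(v,w^l)$. The index $\widehat l$ minimizes $Q_l=\frac12\CV(\bar w^l)+\frac14\CV(w^l)+\frac14\CV(v)$. By \eqref{eq:pair},
\[
\bigl|L(\bar w^l)+\tfrac12\gamma_l-Q_l-Y(v)\bigr|\le\tfrac14\gamma_l+\tfrac34\Gamma,\qquad L(v)\le L(w^l)+\tfrac13\gamma_l+\Gamma.
\]
Hence, for every $l$,
\[
L(\widehat w^{\rm MS})\le L(\bar w^l)+\tfrac34\gamma_l+\tfrac32\Gamma=\frac{L(v)+L(w^l)}2-\tfrac14\gamma_l+\tfrac32\Gamma\le L(w^l)+2\Gamma.
\]

Finally, let $w\in\Delta_M$ satisfy $\KL(P\|\widehat f_w)<\infty$. The vector $w'=(Nw+w^\circ)/(N+1)$ lies in $\mathcal W$, and $\KL(P\|\widehat f_{w'})\le\KL(P\|\widehat f_w)+1/N$. For $v\in\mathcal W$, we have $\KL(P\|\widehat f_v)-\KL(P\|\widehat f_{w'})=(L(v)-L(w'))/N$. Both claims follow. \qed

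\section{Proof of other propositions}\label{app:other}

Both proofs use the binomial bound $\beta_j^\star\,\bE\frac1{N_j+1}\le\frac1{N+1}$. By Jensen's inequality it implies
\begin{equation}\label{eq:lap}
\bE\sum_j\beta_j^\star\log\frac{(N+1)\beta_j^\star}{N_j+1}\le0.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}
By convexity we may assume that $\widetilde\bbeta$ is not randomized. Put $\varepsilon=1/(N+1)$ and $\eta=e^{-14}\varepsilon$, and suppose that its excess risk is at most $\eta$ at every signal. Let $q^j$ be its output on the sample $(j,\dots,j)$. At $\bbeta^\star=\ve_j$ we have $R^\star=0$, so $1-q_j^j\le\eta$. The average of $-\log q^j_k$ over $k\ne j$ is therefore at least $\log\frac{p-1}\eta\ge\log\frac p{2\eta}$.

Consider the signals $(1-\varepsilon)\ve_j+\varepsilon\ve_k$ with $j\ne k$, and put
\[
m=\varepsilon(1-\varepsilon)^N+(1-\varepsilon)\varepsilon^N\ge\varepsilon/e.
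\]
On each of the two constant samples, bound $\KL$ from below by the summand of the unseen symbol among $j,k$. Averaged over $(j,k)$, the risk of $\widetilde\bbeta$ is at least $m(\log\frac{\varepsilon p}{2\eta}-1)$. On the other hand, \eqref{eq:lap} gives
\[
R^\star\le R(1/p)\le\sum_{l\in\{j,k\}}\beta_l^\star\,\bE\log\frac{N_l+1}{N_l+1/p}\le m\log p+\sum_{l\in\{j,k\}}\beta_l^\star\,\bE\frac2{N_l+1}\le m\log p+4\varepsilon.
\]
So the average excess risk is at least $\varepsilon(\frac{13-\log2}e-4)>\frac\varepsilon2>\eta$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:ml}}
By \eqref{eq:lap}, $R^\star\le R(1)\le\log\frac{N+p}{N+1}\le p/N$. Take $\beta_j^\star=1/N$ for $j\ge2$, with the remaining mass on symbol $1$. The hypothesis forces $p\ge\sqrt N\ge C_0$, and we take $C_0$ large. The events $\{N_j=0\}$, $j\ge2$, are negatively correlated and have probability at least $\frac14$. By Chebyshev's inequality, with probability at least $\frac12$, we have $N-N_1\le2p$ and at least $p/8$ symbols are unseen. We work on this event.

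Put $A=\lambda p$ and $\lambda_1=6/\log(N/p)\le1$. We claim that
\[
\lambda\mathcal M'(\lambda)=\sum_j\sum_{k<N_j}\frac\lambda{k+\lambda}-\sum_{k<N}\frac A{k+A}=\sum_{k<N}\frac k{k+A}-\sum_j\sum_{k<N_j}\frac k{k+\lambda}
\]
is negative for all $\lambda\ge\lambda_1$.
\begin{enumerate}
\item Suppose that $A\ge8N$. Then $A\ge4(N+\lambda)$, and $N_1-1\ge N/2$. The second expression is less than $\frac{N^2}{2A}-\frac{N^2}{8(N+\lambda)}\le0$.
\item Suppose that $A<8N$. The function $\phi(x)=x\log(1+N/x)$ is increasing, and $\phi(x)\le\sum_{k<N}\frac x{k+x}\le1+\phi(x)$. Moreover,
\[
\frac{\phi(\lambda)}{\phi(A)}\le\frac{\log(1+N\log N)}{\sqrt N\log(9/8)}\le\frac12,\qquad\phi(A)\ge\phi(\lambda_1p)\ge6p.
\]
The first expression is at most $2p+1+\phi(\lambda)-\phi(A)\le1-p<0$.
\end{enumerate}
Hence $\widetilde\lambda\le\lambda_1$. Each unseen symbol receives probability at most $\lambda_1/N$, so its summand in $\KL$ is at least $(\log(1/\lambda_1)-1)/N$. The risk is thus at least $\frac p{16N}(\log\log\frac Np-\log6-1)$. \qed

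\section{Auxiliary lemmas}\label{app:aux}

Let $\Pi$ be a Poisson process with finite intensity $\nu$, and let $\nabla_yF(\Pi)=F(\Pi+y)-F(\Pi)$. We use three known facts, for bounded measurable $F$ and nonnegative measurable $f$. They are the Mecke equation \cite[Chapter 4]{LP17}, the Fock space identity \cite[Chapter 18]{LP17}, and Wu's modified logarithmic Sobolev inequality \cite{Wu00}:
\begin{gather}
\bE\sum_{y\in\Pi}f(y,\Pi)=\bE\int f(y,\Pi+y)\,\nu(\dd y),\label{eq:mecke}\\
\bE F^2=\sum_{k\ge0}\frac1{k!}\int(\bE\nabla_{y_1}\cdots\nabla_{y_k}F)^2\,\nu^{\otimes k}(\dd y),\label{eq:fock}\\
\Ent(e^F)\le\bE\int e^F\psi(\nabla_yF)\,\nu(\dd y),\qquad\psi(v)=ve^v-e^v+1.\label{eq:wu}
\end{gather}
Here $\Ent(e^F)=\bE[Fe^F]-\bE e^F\log\bE e^F$. The next lemma is an instance of the entropy method for Poisson processes; see \cite{BP16} for results of this kind.

\begin{Lemma}\label{lem:herbst}
Let $V\ge0$ be bounded and let $a>0$. Suppose that $|\nabla_yV|\le a$ and that
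\[
\int\bigl(V(\Pi)-V(\Pi+y)\bigr)_+^2\nu(\dd y)+\sum_{y\in\Pi}\bigl(V(\Pi)-V(\Pi-y)\bigr)_+^2\le\frac a2V(\Pi).
\]
Then $\log\bE e^{sV}\le s\,\bE V/(1-as)$ for $|s|\le1/(2a)$.
\end{Lemma}
\begin{proof}
We have $\psi(v)\le\frac12v^2\max\{1,e^v\}$ and $|s\nabla_yV|\le\frac12$. So, for either sign of $s$,
\[
e^{sV(\Pi)}\psi(s\nabla_yV)\le s^2(\nabla_yV)^2\exp\bigl(s\max\{V(\Pi),V(\Pi+y)\}\bigr).
\]
Insert this in \eqref{eq:wu}, and apply \eqref{eq:mecke} to the part where $\nabla_yV>0$. This gives $\Ent(e^{sV})\le as^2\,\bE[Ve^{sV}]$. In terms of $H(s)=\log\bE e^{sV}$, it reads $(H(s)/s)'\le aH'(s)$. Integrating between $0$ and $s$ yields $(1-as)H(s)\le s\,\bE V$ for both signs of $s$.
\end{proof}

\begin{thebibliography}{HNSW25}\small
\bibitem[AL16]{AL16} S. Arlot and M. Lerasle. Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. \emph{J. Mach. Learn. Res.}, 17, 2016.
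\bibitem[Bel18]{Bel18} P. C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46, 2018.
\bibitem[BHT84]{BHT84} A. W. Bowman, P. Hall and D. M. Titterington. Cross-validation in nonparametric estimation of probabilities and probability densities. \emph{Biometrika}, 71, 1984.
\bibitem[BP16]{BP16} S. Bachmann and G. Peccati. Concentration bounds for geometric Poisson functionals: logarithmic Sobolev inequalities revisited. \emph{Electron. J. Probab.}, 21, 2016.
\bibitem[BY20]{BY20} P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{ICML}, 2020.
\bibitem[Cel14]{Cel14} A. Celisse. Optimal cross-validation in density estimation with the $L^2$-loss. \emph{Ann. Statist.}, 42, 2014.
\bibitem[DRZ12]{DRZ12} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40, 2012.
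\bibitem[FH73]{FH73} S. E. Fienberg and P. W. Holland. Simultaneous estimation of multinomial cell probabilities. \emph{J. Amer. Statist. Assoc.}, 68, 1973.
\bibitem[FW02]{FW02} J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64, 2002.
\bibitem[Goo65]{Goo65} I. J. Good. \emph{The Estimation of Probabilities}. MIT Press, 1965.
\bibitem[GT56]{GT56} I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.
\bibitem[Hal87]{Hal87} P. Hall. On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.}, 15, 1987.
\bibitem[HNSW25]{HNSW25} Y. Han, J. Niles-Weed, Y. Shen and Y. Wu. Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.
\bibitem[HO19]{HO19} Y. Hao and A. Orlitsky. Doubly-competitive distribution estimation. \emph{ICML}, 2019.
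\bibitem[JS61]{JS61} W. James and C. Stein. Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.}, 1961.
\bibitem[KRV22]{KRV22} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.
\bibitem[LB06]{LB06} G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem[Lec06]{Lec06} G. Lecu\'e. Lower bounds and aggregation in density estimation. \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem[LP17]{LP17} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[MG22]{MG22} J. Mourtada and S. Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem[Mou25]{Mou25} J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. Preprint, 2025.
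\bibitem[MP95]{MP95} D. J. C. MacKay and L. C. B. Peto. A hierarchical Dirichlet language model. \emph{Nat. Lang. Eng.}, 1, 1995.
\bibitem[NVT26]{NVT26} Nguyen Thai Anh, Truong Viet Vu, Tran Thien Thanh, Vo Nguyen Quoc Bao and Ngo Hoang Tu. Hierarchical empirical-Bayes naive Bayes: minimax smoothing and calibration with AODE extension. arXiv:2608.11162, 2026.
\bibitem[OS15]{OS15} A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good--Turing good. \emph{NeurIPS}, 2015.
\bibitem[RT07]{RT07} P. Rigollet and A. B. Tsybakov. Linear and convex aggregation of density estimators. \emph{Math. Methods Statist.}, 16, 2007.
\bibitem[Sha26]{Sha26} Z. Shang. Instance-specific sharp convergence rate of the Add-$\lambda$ estimator via feature space decomposition. arXiv:2611.01828, 2026.
\bibitem[Sto74]{Sto74} M. Stone. Cross-validation and multinomial prediction. \emph{Biometrika}, 61, 1974.
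\bibitem[SW99]{SW99} P. Smyth and D. Wolpert. Linearly combining density estimators via stacking. \emph{Mach. Learn.}, 36, 1999.
\bibitem[VDV06]{VDV06} A. W. van der Vaart, S. Dudoit and M. J. van der Laan. Oracle inequalities for multi-fold cross validation. \emph{Statist. Decisions}, 24, 2006.
\bibitem[Wu00]{Wu00} L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields}, 118, 2000.
\bibitem[Yan00]{Yan00} Y. Yang. Mixing strategies for density estimation. \emph{Ann. Statist.}, 28, 2000.
\bibitem[YFT25]{YFT25} J. Ye, V. Feldman and K. Talwar. Instance-optimality for private KL distribution estimation. arXiv:2505.23620, 2025.
\bibitem[ZL02]{ZL02} C. Zhai and J. Lafferty. Two-stage language models for information retrieval. \emph{SIGIR}, 2002.
\end{thebibliography}
\end{document}
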